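# Stabilization with a Specified External Gain for Uncertain Linear MIMO Systems of Locally Constant Total Relative Degree, with an Application to Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers linear MIMO systems that depend continuously on an unknown constant parameter in a compact set of any size. We assume that the output matrix has full row rank and that the total relative degree, i.e., the sum of the orders of the infinite zeros, is locally constant. We prove that, for every perturbation matrix and every specified $L_2$ gain, one linear periodic controller stabilizes the whole family with that gain if and only if each member is detectable from the measurement and its system matrix has full row rank in the closed right half-plane. The systems may be nonsquare and may have zeros. Their high-frequency gains and individual infinite zero orders may be unknown, and the perturbation is not measured. As an application, square minimum-phase agents of locally constant total relative degree are synchronized through output communication on arbitrarily large compact uncertainty sets.

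## 1 Introduction

A small-gain design for a network requires a local controller that makes the gain from an external perturbation to the output of a subsystem smaller than a specified number $\gamma$. Zhu, Chen, Chen and Hill [1] called this task $\gamma$-stabilization. Their main theorem solves it by state feedback, for every perturbation matrix, when $(A,B,C)$ is known, $(A,B)$ is controllable with controllability index $l+1$, and $CA^{j-1}B=0$ for $j=1,\dots,l$. These assumptions exclude all finite zeros. Their output feedback version measures the perturbation, and uncertainty is tolerated only in an unspecified neighborhood of the nominal system.

For a known system, the task is almost disturbance decoupling with internal stability, for which exact solvability conditions and designs are available [2–6]. Weakening the assumptions of [1] for a known system would therefore give nothing new. Less is known when one controller must serve a large family. Exact simultaneous decoupling is treated in [7]. Minimax adaptive control [8, 9] gives finite gain bounds by nonlinear feedback in discrete time. Periodic controllers have been used for robust stabilization [10], for near-optimal weighted sensitivity on finite families [11], and for near-optimal LQR cost on compact families [12].

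The closest work is Miller's linear periodic approach to model reference control [13, 14]. It gives arbitrarily good tracking on compact families of minimum-phase SISO plants whose high-frequency gain is bounded away from zero. We take two ideas from it. A linear controller can multiply a signal by an unknown gain by sending it through the plant, and polynomial approximation then yields continuous functions of that gain.

For MIMO systems, the inputs needed for such probing depend on the unknown structure at infinity, which may jump with the parameter. Moreover, a stable right inverse of a nonsquare system is not determined by its high-frequency gain.

Our main result, Theorem 3.1, overcomes both difficulties. Suppose the output matrix has full row rank and the total relative degree is locally constant on a compact family. Then **one linear periodic controller achieves any specified gain on the whole family, for any given perturbation matrix, exactly when each member has this property separately**. The latter is a detectability and rank condition. To our knowledge, this has not been established before for compact MIMO families.

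The proof has two new parts. We introduce an equivalence relation on the family and construct a continuously scheduled controller that depends only on the equivalence class. We then show that periodic probing realizes every continuous function of the class, even across changes of the structure at infinity.

Section 2 formulates the problem and Section 3 solves it. Section 4 treats output synchronization of multi-agent systems (MASs). Section 5 gives examples and Section 6 concludes. Two lemmas are proved in the Appendix.

## 2 Problem Formulation and Motivation

Consider
$$
\dot x=A(w)x+B(w)u+R(w)\zeta,\qquad y=C(w)x,\qquad y_m=E(w)x, \tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, output $y\in\mathbb R^p$, measurement $y_m\in\mathbb R^q$ and perturbation $\zeta$. The unknown constant $w$ lies in a compact subset $\mathbb W$ of a Euclidean space, and all matrices are continuous in $w$.

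Throughout, $C(w)$ has full row rank and $y$ is measured. Thus $E=\operatorname{col}(C,C')$ and $y=Hy_m$ with $H=[I_p\ \ 0]$. Output feedback corresponds to $E=C$, and state feedback to $C'=I$. We often omit $w$ or write it as a subscript.

A controller is a finite-dimensional system
$$
\dot\chi=A_\chi(t)\chi+B_\chi(t)y_m,\qquad u=C_\chi(t)\chi, \tag{2}
$$
whose coefficients are smooth, $2\pi$-periodic and independent of $w$. The norm of $L_2[0,\infty)$ is denoted by $\|\cdot\|$. Input-output estimates refer to zero initial states unless stated otherwise.

**Definition 2.1.** The controller (2) solves the *robust $\gamma$-stabilization problem* if, for every $w\in\mathbb W$, the closed loop is exponentially stable and $\|y\|^2\le\gamma\|\zeta\|^2$ for all $\zeta\in L_2$.

**Remark 2.1.** By the periodic bounded real lemma [17], for every $\gamma'>\gamma$ such a loop has a positive definite quadratic function $V$, periodic in $t$, with $\dot V\le-|y|^2+\gamma'|\zeta|^2$. This is the periodic form of the IOS-Lyapunov function in [1].

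**Example 2.1.** Time variation cannot be avoided in general. Let $\dot x=x+wu+\zeta$, $y_m=y=x$ and $w=\pm1$. A time-invariant controller $b(s)/a(s)$, with $a$ monic, gives the monic characteristic polynomial $(s-1)a(s)-wb(s)$. Its value at $s=1$ cannot be positive for both signs of $w$, so one of the two loops is not exponentially stable.

We use the small-gain theorem in the following form.

**Proposition 2.1.** Connect two exponentially stable linear $2\pi$-periodic systems in feedback, without an algebraic loop. If the operator $\mathcal S$ obtained by cutting the loop at a signal $e$ has $L_2$ norm less than one, then the interconnection is exponentially stable.

**Proof.** Without external inputs, $e=\mathcal Se+e_0$, where $e_0\in L_2$ is caused by the initial states. By causality, every truncation of $e$ has norm at most $\|e_0\|/(1-\|\mathcal S\|)$. Hence all solutions are in $L_2$, and Floquet theory gives exponential stability. ∎

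We also use the standard fact that the input-output operator of an exponentially stable periodic system depends norm-continuously on its coefficients. In particular, gains of continuous stable families are bounded on $\mathbb W$.

## 3 Main Results: Robust $\gamma$-Stabilization

The degree of a rational matrix is the least integer $d$ for which it is $O(s^d)$ at infinity, with $\deg0=-\infty$. Put
$$G=E(sI-A)^{-1}B,\qquad P=HG=C(sI-A)^{-1}B.$$
The *total relative degree* $\nu(w)$ is minus the largest degree of a $p\times p$ minor of $P_w$. It is infinite if $P_w$ does not have full row rank.

**Assumption 3.1.** For every $w\in\mathbb W$, the pair $(A,E)$ is detectable and
$$
\operatorname{rank}\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}=n+p\qquad\text{for all }\operatorname{Re}\lambda\ge0. \tag{3}
$$

**Assumption 3.2.** The function $\nu$ is locally constant on $\mathbb W$.

Under (3), $P$ has full row rank. Also $\nu\le n$, since each minor of $P$ times $\det(sI-A)$ is a polynomial. For square systems, $n-\nu$ is the number of finite invariant zeros, so Assumption 3.2 says that no zero escapes to infinity.

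Both assumptions are in force in Sections 3.1–3.3.

### 3.1 A Recursive Decomposition

By detectability, the convex conditions $\Sigma>0$ and $\Sigma A+A^T\Sigma<E^TE$ are feasible at each $w$. A partition of unity gives a continuous solution. Then $L=-\Sigma^{-1}E^T/2$ is continuous and $A_L=A+LE$ is Hurwitz. Define
$$
\Xi=E(sI-A_L)^{-1},\qquad D=I+\Xi L,\qquad \mathcal P=[-\Xi B\ \ \ D].
$$
For $z=\operatorname{col}(u,y_m)$, the system (1) reads
$$\mathcal Pz=\Xi R\zeta. \tag{4}$$
Direct calculation gives
$$
DE=\Xi(sI-A),\qquad \mathcal P=D[-G\ \ I],\qquad s\Xi=E+\Xi A_L. \tag{5}
$$

Let $J=\operatorname{col}(0,I_q)$, so that $y_m=J^Tz$. Let $S$ insert a zero in the position of $y$, that is, $S\operatorname{col}(u,y')=\operatorname{col}(u,0,y')$. Thus $HJ^TS=0$. Put
$$\mathcal N=\mathcal PS.$$

The matrix $\mathcal N(\lambda)$ has full row rank for $\operatorname{Re}\lambda\ge0$. Indeed, suppose $\eta^*\mathcal N(\lambda)=0$ and put $\alpha^*=\eta^*\Xi(\lambda)$. Then $\alpha^*B=0$, and $\eta^*D(\lambda)=\beta^*H$ for some $\beta$. By (5), $\alpha^*(\lambda I-A)=\beta^*C$. So (3) gives $\alpha=0$ and $\beta=0$, whence $\eta^*=\beta^*H-\alpha^*L=0$. By the Smith form, $\mathcal N_w$ therefore has a real rational right inverse $\mathcal N_w^+$, possibly improper, with no finite poles in $\operatorname{Re}s\ge0$.

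Let $\mathcal H$ denote the matrix functions that are analytic in $\operatorname{Re}s>0$, real for real $s$, and continuous on the closed half-plane including $\infty$. It carries the supremum norm $\|\cdot\|_\infty$. Let $\mathcal U$ be the group of $q\times q$ matrices $M$ with $M,M^{-1}\in\mathcal H$ and $M(\infty)=I$.

**Definition 3.1.** Write $w\sim w'$ if $\mathcal N_{w'}=M\mathcal N_w$ for a rational $M$ with $M(\infty)=I$. A function on $\mathbb W$ is *invariant* if it is constant on each equivalence class. A set is invariant if it is a union of classes.

Here necessarily $M\in\mathcal U$, because $M=\mathcal N_{w'}\mathcal N_w^+$ and $M^{-1}=\mathcal N_w\mathcal N_{w'}^+$.

The following recursion is a column version of Silverman's structure algorithm [15]. It is carried out at each $w$.

(i) Start with $B_0=B$ and $X_0=-\operatorname{col}(I_m,0)\in\mathbb R^{(m+q-p)\times m}$.

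(ii) Put $\Gamma_j=EB_j$ and $r_j=\operatorname{rank}CB_j$. Let $\Pi_j$ be the orthogonal projector onto $\ker CB_j$.

(iii) Put
$$
\begin{aligned}
B_{j+1}&=B_j(I-\Pi_j)+AB_j\Pi_j,\\
X_{j+1}&=X_j(I-\Pi_j+s\Pi_j)-\operatorname{col}(0,C'B_j\Pi_j).
\end{aligned} \tag{6}
$$

The polynomial matrix $X_j$ is determined by $\Gamma_0,\dots,\Gamma_{j-1}$, and
$$\mathcal NX_j=\Xi B_j. \tag{7}$$
This is clear for $j=0$. Since $CB_j\Pi_j=0$, we have $\mathcal N\operatorname{col}(0,C'B_j\Pi_j)=DEB_j\Pi_j$. The induction step then follows from $s\Xi-DE=\Xi A$.

**Lemma 3.1.** One has $r_j=p$ for $j\ge n-1$. If $\Gamma_j(w)=\Gamma_j(w')$ for all $j$, then $w\sim w'$.

The proof is in the Appendix. Note that $r_j$ and $\Gamma_j$ may be discontinuous in $w$.

### 3.2 Scheduled Control

For absolutely continuous $h$ with $h(0)=0$, put $\|h\|_1=\|h\|+\|\dot h\|$. Let $f_\delta=1/(1+\delta s)$. On the closed right half-plane, $|1-f_\delta^k|\le\min\{2,k\delta|s|\}$. Hence
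$$
\|(1-f_\delta^k)h\|\le k\delta\|h\|_1,\qquad \lim_{\delta\to0}\|(1-f_\delta^k)Y\|_\infty=0 \tag{8}
$$
for $Y\in\mathcal H$ with $Y(\infty)=0$. The limit is uniform on compact sets of such $Y$.

The next lemma, also proved in the Appendix, is the only place where Assumption 3.2 is used.

**Lemma 3.2.** Every cover of $\mathbb W$ by invariant open sets has a subordinate finite partition of unity consisting of continuous invariant functions. Moreover, there is an invariant map $w\mapsto Q_w$ such that
$$(s+1)^{-n}Q_w\in\mathcal H,\qquad M_w:=\mathcal N_wQ_w\in\mathcal U,$$
and both depend continuously on $w$.

Rolling off $Q_w$, in the manner of the approximate inverses of [16], gives a scheduled controller.

**Lemma 3.3.** For each continuous $R$ and each $\gamma>0$, there are a stable strictly proper rational matrix $T$, independent of $w$, and a continuous invariant matrix function $g$ such that
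$$
\Lambda_w:=\mathcal P_w(J+g(w)T)\in\mathcal U,\qquad
\max_{w\in\mathbb W}\big\|HJ^T(J+gT)\Lambda_w^{-1}\Xi R\big\|_\infty^2<\gamma. \tag{9}
$$

**Proof.** Put $f=f_\delta^{n+1}$ and $Z_w=fSQ_w+(1-f)J$. The map $w\mapsto Z_w\in\mathcal H$ is continuous and invariant, and $Z_w(\infty)=J$. Moreover,
$$\mathcal P_wZ_w=M_w+(1-f)(D_w-M_w).$$
By (8), for small $\delta$ this matrix belongs to $\mathcal U$, and its inverse is bounded independently of $w$ and $\delta$. Since $HJ^TS=0$,
$$HJ^TZ(\mathcal PZ)^{-1}\Xi R=H(\mathcal PZ)^{-1}(1-f)\Xi R,$$
which tends to zero uniformly in $w$ as $\delta\to0$. Fix $\delta$ so that (9) holds with $Z$ in place of $J+gT$.

Stable strictly proper rational matrices are dense among the elements of $\mathcal H$ that vanish at infinity. Using an invariant partition of unity $\{\phi_i\}$, we can therefore approximate $Z_w-J$ uniformly by a finite sum $\sum_i\phi_i(w)T_i$ with such matrices $T_i$. Take $g=[\phi_1I\ \ \phi_2I\ \cdots]$ and $T=\operatorname{col}(T_1,T_2,\dots)$. Both conditions in (9) persist if the approximation is close enough. ∎

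By (4), the equation $z=(J+g(w)T)\xi$, with an internal signal $\xi$, describes a controller that achieves the required gain. It remains to implement the multiplication by $g(w)$ without knowing $w$.

### 3.3 Realization of Unknown Gains by Periodic Probing

A *filter* is an exponentially stable finite-dimensional linear system with smooth $2\pi$-periodic coefficients and no feedthrough. It is bounded from $\|\cdot\|$ to $\|\cdot\|_1$.

A *probe* is a filter $(\mu,v)\mapsto(a,\hat v)$, independent of $w$, for which the loop closed by
$$\mu=\mu_0-\mathcal N_wa \tag{10}$$
is exponentially stable for every $w\in\mathbb W$. Here $\mathcal N_w$ is realized with state matrix $A_L$. The signal $a$ will excite the plant, $\mu$ will be read from it, and $v$ is the signal to be multiplied.

**Definition 3.2.** Let $g$ be a continuous matrix function on a compact set $\mathbb V\subset\mathbb W$. A probe is an *$\epsilon$-multiplier for $g$ on $\mathbb V$* if the error $e=\operatorname{col}(\mathcal N_wa,\ \hat v-g(w)v)$ in the loop (10) satisfies
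$$
\|e\|\le\epsilon(\|\mu_0\|_1+\|v\|_1)\qquad\text{whenever } w\in\mathbb V\text{ or }v=0. \tag{11}
$$
When $v=0$, the term $g(w)v$ means zero for all $w\in\mathbb W$. The function $g$ is *realizable on $\mathbb V$* if it has an $\epsilon$-multiplier for every $\epsilon>0$.

The case $v=0$ in (11) makes an idle multiplier harmless outside $\mathbb V$. This will allow us to join multipliers designed for different structures at infinity.

Let $\mathcal F:(\mu,v_1)\mapsto(a_1,\hat v_1)$ be a probe, and let $\mathcal F':(\mu,v_2)\mapsto(a_2,\hat v_2)$ be an $\epsilon'$-multiplier for $g'$ on $\mathbb V'$. For a constant matrix $\Theta$, connect them by
$$a=a_1+a_2,\qquad v_1=v_0+\Theta\hat v_2.$$
The inputs of the connection are $\mu,v_0,v_2$. Its *ideal signals* are those obtained in the loop (10) when $\mathcal F'$ is replaced by $a_2=0$, $\hat v_2=g'(w)v_2$.

**Lemma 3.4.** There is a constant $c$, depending on $\mathcal F,\Theta,g'$ but not on $\mathcal F'$, with the following property. If $c\epsilon'<1$, the connection is a probe. If also $w\in\mathbb V'$ or $v_2=0$, then $\operatorname{col}(\mathcal N_wa,\hat v_1,\hat v_2)$ differs in $L_2$ from its ideal value by at most
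$$c\epsilon'(\|\mu_0\|_1+\|v_0\|+\|v_2\|_1).$$

**Proof.** The connection is a cascade of filters, hence a filter. Split the state of $\mathcal N_w$ into the parts driven by $a_1$ and by $a_2$. Let $e$ be the error of $\mathcal F'$.

The stable loop of $\mathcal F$ is driven by $\mu_0-\mathcal N_wa_2$ and $v_1$. Its signals therefore differ from their ideal values by at most $c_1\|e\|$. As $a_1$ is the output of a filter, we may also arrange that
$$\|\mathcal N_wa_1\|_1\le c_1(\|e\|+\|\mu_0\|+\|v_0\|+\|v_2\|),$$
with $c_1$ independent of $w$ and $\mathcal F'$.

The stable loop of $\mathcal F'$ is driven by $\mu_0-\mathcal N_wa_1$ and $v_2$, so
$$\|e\|\le\epsilon'(\|\mu_0\|_1+\|\mathcal N_wa_1\|_1+\|v_2\|_1).$$
With zero external inputs, both bounds hold for every $w\in\mathbb W$. Proposition 2.1 gives stability when $c_1\epsilon'\le1/2$. Solving the two inequalities for $\|e\|$ gives the estimate. ∎

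**Lemma 3.5.** Let $\mathbb V\subset\mathbb W$ be compact.

(a) Constants are realizable on $\mathbb V$. Sums, products, block matrices and uniform limits of realizable functions are realizable. So is every continuous function of finitely many realizable functions.

(b) Suppose $\mathcal N_wX_w=\Xi_wb(w)$ on $\mathbb V$, where $b$ is continuous and $X_w$ is a polynomial matrix with finitely many coefficients, all realizable. Then $Eb$ is realizable.

(c) Let $h\ge0$ be realizable and $g$ continuous on $\mathbb V$. If $g$ is realizable on $\{h=0\}$ and on $\{h\ge\delta\}$ for every $\delta>0$, then it is realizable on $\mathbb V$.

**Proof.** (a) For constant $g$, take $a=0$ and $\hat v=f_\delta gv$, and use (8). Lemma 3.4 with $v_1=\hat v_2$ gives products, and with $\Theta=0$ it gives block diagonal matrices. Multiplication by constant matrices then gives sums, entries and general block matrices. Uniform limits are immediate from (11). The last assertion follows from the Weierstrass theorem.

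(b) The identity $i\omega e^{i\omega t}h=\frac{d}{dt}(e^{i\omega t}h)-e^{i\omega t}\dot h$ shows that every stable strictly proper rational $Y$ satisfies
$$
\|Y[e^{i\omega t}h]\|\le\omega^{-1}\max\{\|Y\|_\infty,\|sY\|_\infty\}\,\|h\|_1. \tag{12}
$$
Write $sX_w=\sum_{i=0}^dK_i(w)s^i$. For a positive integer $\omega$, put
$$
\tilde v=f_\delta^{d+1}v,\qquad \varphi=\omega^{-1/2}\sin(\omega t)\,\tilde v,
$$
$$
a=\sum_{i=0}^dK_i(w)\varphi^{(i)},\qquad \hat v=-2\omega^{1/2}f_\delta[\sin(\omega t)\,\mu].
$$
By (5), $\mathcal N_wa=Eb\,\varphi+\Xi A_Lb\,\varphi$. Substitution of (10) gives
$$
\hat v=Eb\,f_\delta\tilde v-Eb\,f_\delta[\cos(2\omega t)\tilde v]
+2\omega^{1/2}f_\delta\big[\sin(\omega t)(\Xi A_Lb\,\varphi-\mu_0)\big].
$$
By (12), $\|\Xi A_Lb\,\varphi\|\le c\,\omega^{-3/2}\|v\|_1$. Apply (8) to the first term of $\hat v$, and (12) to the cosine term and the term containing $\mu_0$. This proves (11) for $g=Eb$ with
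$$\epsilon=c\delta+c_\delta\,\omega^{-1/2}.$$
If $v=0$, then $a=0$ and the bound holds for every $w\in\mathbb W$. Choose first $\delta$ and then $\omega$ to make $\epsilon$ small.

It remains to remove the dependence of $a$ on $w$. The signal $v_2=\operatorname{col}(\varphi,\dots,\varphi^{(d)})$ is the output of a fixed filter driven by $v$, and $a=K(w)v_2$ with $K=[K_0\ \cdots\ K_d]$. Let $\mathcal F$ consist of the above equation for $\hat v$ and of $a_1=f_{\delta'}v_1$. It is a probe, because $a_1$ does not depend on $\mu$. For $v_1=K(w)v_2$, (8) gives $\|a_1-a\|\le c_{\delta,\omega}\delta'\|v\|$. Fix a small $\delta'$. Finally, use Lemma 3.4 to replace the realizable gain $K$ by a sufficiently accurate multiplier.

(c) Take an $\epsilon$-multiplier $\mathcal F$ for $g$ on $\{h=0\}$; the zero filter will do if this set is empty. By continuity in $w$ and compactness, $\mathcal F$ is a $2\epsilon$-multiplier on $\{h\le2\delta\}$ for some $\delta>0$. Next take an $\epsilon'$-multiplier $\mathcal F'$ for $g$ on $\{h\ge\delta\}$. Connect them with $\Theta=0$ and output $\hat v=\hat v_1+\hat v_2$.

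Let $\phi\in[0,1]$ be a continuous function of $h$, equal to one for $h\le\delta$ and to zero for $h\ge2\delta$. Supply the inputs $v_0=\phi v$ and $v_2=(1-\phi)v$. Suppose $w\in\mathbb V$ or $v=0$. Then, for each of the two multipliers, either $w$ belongs to its set or its input is zero. For small $\epsilon'$, Lemma 3.4 therefore gives (11) with $3\epsilon$.

The gain $\operatorname{col}(\phi I,(1-\phi)I)$ is realizable on $\mathbb V$ by (a). A second application of Lemma 3.4 replaces it by a multiplier, and yields a $4\epsilon$-multiplier for $g$ on $\mathbb V$. ∎

**Proposition 3.1.** Every continuous invariant matrix function $g$ is realizable on $\mathbb W$.

**Proof.** Say that a compact set $\mathbb V\subset\mathbb W$ has *level $j$* if $r_0,\dots,r_{j-1}$ are constant on it. Then $\Gamma_0,\dots,\Gamma_j$ are continuous and realizable on $\mathbb V$. For $\Gamma_0$, this follows from (7) and Lemma 3.5(b). Inductively, for $i<j$, the rank $r_i$ is constant, so $\Pi_i$ is a continuous function of $\Gamma_i$. By (6), $B_{i+1}$ is continuous and $X_{i+1}$ has realizable coefficients. Hence (7) and Lemma 3.5(b) apply to $\Gamma_{i+1}$.

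We show, by downward induction on $j$, that $g$ is realizable on every set of level $j$.

By Lemma 3.1, a set of level $n$ has every level, so all $\Gamma_i$ are realizable on it. By the same lemma, $g$ takes equal values at any two points that the $\Gamma_i$ do not separate. The Stone–Weierstrass theorem and Lemma 3.5(a) show that $g$ is realizable there.

Suppose the claim holds for level $j+1$, and let $\mathbb V$ have level $j$. We use a second induction on $\rho=\max_{\mathbb V}r_j$. If $\rho=0$, then $\mathbb V$ has level $j+1$. Otherwise, let $h$ be the $\rho$-th largest singular value of $H\Gamma_j$, which is realizable on $\mathbb V$. Each set $\{h\ge\delta\}$ has level $j+1$. The set $\{h=0\}$ has level $j$, and $r_j<\rho$ on it. Lemma 3.5(c) completes both inductions.

Since $\mathbb W$ has level zero, the proposition follows. ∎

### 3.4 Measurement Feedback Control

**Theorem 3.1 (Robust $\gamma$-Stabilization).** Consider the compact family (1), with $C(w)$ of full row rank and $y$ measured, under Assumption 3.2. The following statements are equivalent.

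1. For every continuous $R$ and every $\gamma>0$, one controller (2) solves the robust $\gamma$-stabilization problem on $\mathbb W$.
2. For every $w\in\mathbb W$ and every $\gamma>0$, the problem with $R=I$ is solvable on $\{w\}$.
3. Assumption 3.1 holds.

**Proof.** Clearly 1 implies 2.

*2 implies 3.* A mode that is unobservable from $y_m$ evolves freely with $\chi=0$. Hence $(A,E)$ is detectable.

Suppose (3) fails at $\lambda$. Then $\alpha^*(A-\lambda I)+\beta^*C=0$ and $\alpha^*B=0$ for some $(\alpha,\beta)\ne0$. Since $C$ has full row rank, we may take $|\alpha|=1$. Along the closed loop,
$$\tfrac{d}{dt}(\alpha^*x)=\lambda\alpha^*x-\beta^*y+\alpha^*\zeta.$$
For $\delta>0$, let $\psi$ be $e^{-(\lambda+\delta)t}$ normalized in $L_2$. Apply $\zeta=\bar\psi\alpha$; complexification does not change the gain. Multiplying the equation by $\psi$ and integrating by parts gives
$$1\le\delta\|x\|+|\beta|\sqrt\gamma.$$
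By exponential stability, $\|x\|$ is bounded independently of $\delta$. Thus $1\le|\beta|\sqrt\gamma$, which is impossible for small $\gamma$.

*3 implies 1.* Take $g$ and $T$ from Lemma 3.3, with a stable realization of $T$. By Proposition 3.1, there is an $\epsilon$-multiplier $(\mu,v)\mapsto(a,\hat v)$ for $g$ on $\mathbb W$. The controller consists of this multiplier and
$$
v=T\xi,\qquad \bar z=J\xi+\hat v,\qquad \mu=J^T\bar z,\qquad \operatorname{col}(u,y_m)=\bar z+Sa. \tag{13}
$$
The last equation means $u=[I_m\ \ 0](\hat v+Sa)$ and $\xi=y_m-J^T(\hat v+Sa)$. So the controller has the form (2).

Split the plant state as $x=x_1+x_2$, where
$$
\dot x_1=A_Lx_1+[B\ \ {-L}]\bar z+R\zeta,\qquad \dot x_2=A_Lx_2+[B\ \ {-L}]Sa.
$$
With $\mu_0=Ex_1$, we get $\mu=\mu_0-(J^TSa-Ex_2)=\mu_0-\mathcal N_wa$. Thus $x_2$ and the multiplier form the stable loop (10). Write its error as $e=\operatorname{col}(e_1,e_2)$.

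The remaining states, namely $x_1$ and the state of $T$, form a time-invariant system with inputs $(\zeta,e)$ and outputs $(\mu_0,v)$. It satisfies
$$
\bar z=(J+gT)\xi+e_2,\qquad \Lambda_w\xi=\Xi R\zeta-e_1-\mathcal P_we_2. \tag{14}
$$
This system is a unit feedback loop around a stable realization of $I-\Lambda_w$. It is exponentially stable because $\Lambda_w\in\mathcal U$. Its outputs are linear functions of its state, so
$$\|\mu_0\|_1+\|v\|_1\le c(\|\zeta\|+\|e\|),$$
with $c$ independent of $w$ and of the multiplier.

If $c\epsilon\le1/2$, then (11) and Proposition 2.1 give exponential stability of the closed loop and $\|e\|\le2c\epsilon\|\zeta\|$. Finally, $y=HJ^T\bar z$ because $HJ^TS=0$. By (14), the operator $\zeta\mapsto y$ differs from the one in (9) by $O(\epsilon)$, uniformly in $w$. A sufficiently small $\epsilon$ gives $\|y\|^2\le\gamma\|\zeta\|^2$. ∎

**Remark 3.1.** After redundant rows of $C$ are deleted, the assumptions of [1, Theorem 3.1] imply (3) at every complex $\lambda$. Indeed, a left null vector $(\alpha,\beta)$ satisfies $\alpha^*B=0$ and, inductively,
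$$\alpha^*A^jB=\lambda\alpha^*A^{j-1}B-\beta^*CA^{j-1}B=0,\qquad 1\le j\le l.$$
So $\alpha=0$ and $\beta=0$.

For a single known system, $g$ is constant and no probing is needed. The controller is then time-invariant. With full state measurement it can be replaced by a static one, since static and dynamic state feedback have the same infimal $H_\infty$ norm [18]. Thus the main theorem of [1] follows from the case of a one-point $\mathbb W$, which also belongs to the classical theory [3–6]. The new content of Theorem 3.1 is the passage from individual systems to the family.

In several situations Assumption 3.2 need not be checked.

**Corollary 3.1.** Suppose only Assumption 3.1 holds, and let $R$ and $\gamma>0$ be given. The robust $\gamma$-stabilization problem is solvable:

(a) on $\mathbb W$, if $\mathbb W$ is finite;

(b) on $\mathbb W$, if $m=p$, the coordinates of $w$ are distinct entries of $A,B,C$, the other entries are fixed, and (3) holds on an open box containing $\mathbb W$;

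(c) on a compact subset of probability at least $1-\epsilon$, for any Borel probability measure on $\mathbb W$ and any $\epsilon>0$.

**Proof.** Part (a) is immediate. Part (c) follows from Lusin's theorem applied to the integer-valued Borel function $\nu$.

For (b), let $d_w(s)$ be the determinant of the matrix in (3), which has degree $n-\nu(w)$. It has no roots in the closed right half-plane. Hence its nonzero coefficients have the sign of $d_w(0)$, and this sign is constant on the box. The highest coefficient that is not identically zero is affine in each coordinate of $w$, and therefore harmonic. It does not change sign, so by the maximum principle it vanishes nowhere. Thus $\nu$ is constant. ∎

## 4 Robust Output Synchronization of MASs

Consider $N$ agents
$$
\dot x_i=A_i(w_i)x_i+B_i(w_i)u_i,\qquad y_i=C_i(w_i)x_i,\qquad u_i,y_i\in\mathbb R^p, \tag{15}
$$
whose matrices are continuous on compact sets $\mathbb W_i$. Agent $i$ measures $y_i$ and $\varsigma_i=\sum_ja_{ij}(y_j-y_i)$. The weights $a_{ij}\ge0$ define a known graph with Laplacian $\mathcal L$. The desired pattern is $\dot v_o=A_ov_o$, $y_o=C_ov_o$.

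**Assumption 4.1.** The graph has a spanning tree, $(A_o,C_o)$ is detectable, and all eigenvalues of $A_o$ have nonnegative real parts.

**Assumption 4.2.** Each agent satisfies (3) and Assumption 3.2 on $\mathbb W_i$.

We follow the reference model and internal model framework of [1, 19, 20]. The improvement to prescribed uncertainty sets comes from Theorem 3.1.

Let $\Sigma_o>0$ solve $A_o\Sigma_o+\Sigma_oA_o^T-\Sigma_oC_o^TC_o\Sigma_o+I=0$. As in [21], put $L_o=\kappa\Sigma_oC_o^T$, where $2\kappa\operatorname{Re}\lambda\ge1$ for every nonzero eigenvalue $\lambda$ of $\mathcal L$. For these $\lambda$, the matrix $A_\lambda=A_o-\lambda L_oC_o$ satisfies $A_\lambda\Sigma_o+\Sigma_oA_\lambda^*\le-I$, and so is Hurwitz.

Let $\Phi$ consist of $p$ diagonal copies of the companion matrix of the minimal polynomial of $A_o$, with ones on the superdiagonal. Let $\Psi=I_p\otimes[1\ 0\ \cdots\ 0]$. By observability, there is $N_o$ such that $M_o=\Phi-N_o\Psi$ is Hurwitz.

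**Theorem 4.1.** For the square agents (15) under Assumptions 4.1 and 4.2, there are linear periodic controllers
$$
\begin{aligned}
\dot v_i&=A_ov_i+L_o\varsigma_i,& \dot\eta_i&=M_o\eta_i+N_ou_i,\\
\dot\chi_i&=A_{\chi i}(t)\chi_i+B_{\chi i}(t)(y_i-C_ov_i),\quad& u_i&=\Psi\eta_i+C_{\chi i}(t)\chi_i
\end{aligned}
$$
with the following property. For all $w_i\in\mathbb W_i$ and all initial states, there is a solution $v_o$ of the pattern such that every $y_i-C_ov_o$ tends to zero exponentially.

**Proof.** First consider one agent and omit its index. By (3), the regulator equations $XA_o=AX+BU$, $CX=C_o$ have a unique solution, which is continuous in $w$. For each row $U_j$ of $U$, stack the rows $U_jA_o^k$, with $k\ge0$ less than the degree of the minimal polynomial. This gives a continuous $\Upsilon$ with $\Upsilon A_o=\Phi\Upsilon$ and $\Psi\Upsilon=U$.

Put $\bar x=\operatorname{col}(x-Xv,\ \eta-\Upsilon v)$, $\bar u=u-\Psi\eta$ and $\tilde y=y-C_ov$. Then
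$$
\dot{\bar x}=\begin{bmatrix}A&B\Psi\\0&\Phi\end{bmatrix}\bar x+\begin{bmatrix}B\\N_o\end{bmatrix}\bar u-\begin{bmatrix}X\\\Upsilon\end{bmatrix}L_o\varsigma,\qquad \tilde y=[C\ \ 0]\bar x. \tag{16}
$$
The state feedback $[0\ \ {-\Psi}]$ changes the state matrix to $\operatorname{diag}(A,M_o)$. Hence the determinant of the system matrix of (16) equals that of the agent times $\pm\det(sI-M_o)$. So (16) satisfies (3) and has the same $\nu$ as the agent. Its system matrix is square, so (3) also implies detectability from $\tilde y$. For any $\gamma>0$, Theorem 3.1 therefore gives stabilizers with $\|\tilde y_i\|^2\le\gamma\|\varsigma_i\|^2$ on all of $\mathbb W_i$.

Now stack the signals of the agents. Take $\ell$ with $\ell^T\mathcal L=0$ and $\ell^T\mathbf 1=1$. Put $v_o=(\ell^T\otimes I)v$ and $\tilde v=v-\mathbf 1\otimes v_o$. Then $\dot v_o=A_ov_o$ and
$$
\begin{aligned}
\dot{\tilde v}&=(I\otimes A_o-\mathcal L\otimes L_oC_o)\tilde v-(\mathcal L\otimes L_o)\tilde y,\\
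\varsigma&=-(\mathcal L\otimes C_o)\tilde v-(\mathcal L\otimes I)\tilde y.
\end{aligned}
$$
By the choice of $L_o$, this system is exponentially stable on its state space $\ker(\ell^T\otimes I)$. Thus $\|\varsigma\|^2\le\gamma_\varsigma\|\tilde y\|^2$, with $\gamma_\varsigma$ independent of the stabilizers. Choose $\gamma$ with $\gamma\gamma_\varsigma<1$. By Proposition 2.1, $y_i-C_ov_o=\tilde y_i+C_o\tilde v_i$ decays exponentially. ∎

## 5 Examples

**Example 5.1.** Let $y_m=y=\operatorname{col}(x_1,x_3)$ and
$$
\dot x=\begin{bmatrix}0&1&0&0\\0&0&0&0\\0&0&0&1\\0&0&0&0\end{bmatrix}x+Fy+\begin{bmatrix}\theta&0\\0&1\\0&0\\1&0\end{bmatrix}\Omega u+\zeta.
$$
The unknowns are $\theta\in[-1,1]$, an arbitrary orthogonal matrix $\Omega$, and a matrix $F$ in any compact set. For $F=0$,
$$P=\begin{bmatrix}\theta/s&1/s^2\\1/s^2&0\end{bmatrix}\Omega.$$
Output injection does not change the determinant in (3). It is therefore $\pm1$, and $\nu=4$, on the whole family. Theorem 3.1 gives one output feedback controller for each $\gamma>0$.

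The infinite zero orders are $(2,2)$ at $\theta=0$ and $(1,3)$ elsewhere. For $\theta\ne0$, the system has no vector relative degree and violates the assumptions of [1].

**Example 5.2.** Statement 2 of Theorem 3.1 uses $R=I$. Individual solvability for a particular $R$ does not imply joint solvability for that $R$. To see this, let $w\in\{1,2\}$ and measure the full state of
$$\dot y=u,\qquad \dot z_w=z_w+y,\qquad \dot z_{3-w}=-z_{3-w}+y+\zeta.$$
For known $w$, a stabilizing feedback from $(y,z_w)$ gives gain zero.

Suppose one controller achieves $\gamma<1$ for both systems, and fix $\gamma'\in(\gamma,1)$. Apply it to $\dot y=u$, $\dot z_i=z_i+y$ ($i=1,2$), with $z_1(0)=1$ and all other initial states zero. On $[0,\tau]$, this trajectory is also that of system $w$ under $\zeta=2z_{3-w}$.

Set $\zeta=0$ after $\tau$. Stability of system $w$ forces $z_w(\tau)=-\int_\tau^\infty e^{\tau-t}y\,dt$. Hence
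$$2z_w(\tau)^2\le\|y\|^2\le4\gamma'\int_0^\tau z_{3-w}^2\,dt+c,$$
where $c$ accounts for the initial state and is independent of $\tau$. Adding the two inequalities and applying Gronwall's lemma gives $z_1^2+z_2^2=O(e^{2\gamma'\tau})$. This contradicts $z_1(\tau)-z_2(\tau)=e^\tau$.

## 6 Conclusion

For compact families with a full row rank output matrix and locally constant total relative degree, we have characterized when one linear periodic controller can achieve any specified external gain for any given perturbation matrix. The condition is the same as for known parameters. For square agents, it yields output synchronization on prescribed compact uncertainty sets.

We have not determined whether Assumption 3.2 can be removed from Theorem 3.1. The construction also gives no bound on the controller order, the probing frequencies or the control effort in terms of $\gamma$.

## 7 Appendix

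**Proof of Lemma 3.1.** Put $V_0=I$ and $V_{j+1}=V_j(I-\Pi_j+s\Pi_j)$. By (6), $SX_j=-\operatorname{col}(V_j,Y_j)$ for a polynomial matrix $Y_j$ with $HY_j=0$. Equations (5) and (7) give
$$
GV_j-Y_j=E(sI-A)^{-1}B_j=\Gamma_j/s+O(s^{-2}). \tag{17}
$$
For a rational vector $k$, put $k_j=V_j^{-1}k$. Then
$$k_{j+1}=(I-\Pi_j+s^{-1}\Pi_j)k_j,\qquad sPk=(CB_j+O(1/s))k_j.$$
Thus $\deg k_j$ is nonincreasing. If $\deg k_j>\deg(sPk)$, the leading coefficient of $k_j$ lies in $\ker CB_j$, and then $\deg k_{j+1}<\deg k_j$.

Let $\eta\in\mathbb R^p$. Since $\nu\le n$, Cramer's rule gives $k$ with $sPk=\eta$ and $\deg k\le n-1$. Hence $\deg k_j\le0$ for $j\ge n-1$, and $\eta=CB_jk_j(\infty)$. This proves the first assertion.

Now suppose all $\Gamma_j$ agree at $w$ and $w'$. Then so do $V_j$ and $Y_j$. By (17), $\tilde G=G_{w'}-G_w$ satisfies $\deg(\tilde GV_j)\le-2$. Therefore $\deg(\tilde Gk)\le\deg k_j-2$ for every $j$. Letting $j\to\infty$ gives
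$$\deg(\tilde Gk)\le\deg(P_wk)-1$$
for every $k$, including the case $P_wk=0$. Since $P_w$ has full row rank, $\tilde G=\Delta P_w$ with $\Delta$ strictly proper. Using $HJ^TS=0$, we obtain
$$[-G_{w'}\ \ I]S=(I+\Delta H)[-G_w\ \ I]S.$$
Hence $\mathcal N_{w'}=D_{w'}(I+\Delta H)D_w^{-1}\mathcal N_w$, and $w\sim w'$. ∎

**Proof of Lemma 3.2.** *Step 1: inversion at infinity.* With $P'=C'(sI-A)^{-1}B$,
$$\mathcal N=D\begin{bmatrix}-P&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-P'&I\end{bmatrix}.$$
The first and last factors are biproper. The Smith form over the proper rational functions therefore gives
$$\mathcal N=U_1\,[\operatorname{diag}(s^{-k_1},\dots,s^{-k_q})\ \ \ 0]\,U_2,$$
with $U_1,U_2$ biproper, $k_i\ge0$ and $\sum_ik_i=\nu\le n$.

A proper matrix acts on polynomial vectors of degree at most $n$ by multiplication followed by taking the polynomial part. This action respects products, and biproper matrices act bijectively and map constants onto constants. Consequently, the action of $\mathcal N_w$ has rank $q(n+1)-\nu(w)$, and its range contains the constant vectors.

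The matrix of this action is continuous in $w$, and its rank is locally constant by Assumption 3.2. Its pseudoinverse is therefore continuous. So the polynomial solution $Q_w^0$ of
$$\mathcal N_wQ=I+O(1/s),\qquad \deg Q\le n,$$
with least Euclidean coefficient norm is continuous in $w$. It is invariant, because the solution set is invariant.

By (5), $M_w^0:=\mathcal N_wQ_w^0$ has the form $I+\Xi_wb(w)$ with $b$ continuous, so it is continuous in $\mathcal H$. Moreover, $w\sim w'$ if and only if
$$(M_w^0)^{-1}\mathcal N_w=(M_{w'}^0)^{-1}\mathcal N_{w'}.$$
The Laurent coefficients of this matrix at infinity are thus continuous invariant functions that separate the classes. Hence $\mathbb W/\!\sim$ is compact Hausdorff, which gives the required partitions of unity.

*Step 2: local solutions.* Fix $w_0$. Put $\Delta=M^0_{w_0}-I$ and $Q'=-\mathcal N_{w_0}^+f_\delta^k\Delta$, with $k$ so large that $Q'$ is strictly proper. Then $Q'\in\mathcal H$, and by (8),
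$$\mathcal N_{w_0}(Q^0_{w_0}+Q')=I+(1-f_\delta^k)\Delta\in\mathcal U$$
for small $\delta$. The set of $w$ for which $\mathcal N_w(Q_w^0+Q')\in\mathcal U$ is open and invariant, and it contains $w_0$. On this set, $Q_w^0+Q'$ has all the required properties.

By compactness, finitely many such sets $O_i$ cover $\mathbb W$. Denote their solutions by $Q^i$, and take a subordinate invariant partition of unity $\{\phi_i\}$.

*Step 3: joining the solutions.* Convex combinations need not stay in $\mathcal U$, so we use a contraction of this group. For $M\in\mathcal U$, put
$$M^{[t]}(s)=M\Big(\frac{s+1-t}{t}\Big)\quad(0<t\le1),\qquad M^{[0]}=I.$$
In the variable $1/(s+1)$, the closed half-plane is a compact disc containing the origin, and this substitution is multiplication by $t$. Uniform continuity shows that $(t,M)\mapsto M^{[t]}$ is a continuous map from $[0,1]\times\mathcal U$ to $\mathcal U$.

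Let $\Omega_i=\{\phi_1+\dots+\phi_i>0\}$. On $\Omega_1$, take $Q=Q^1$. Suppose a solution $Q$ has been constructed on $\Omega_{i-1}$. On $\Omega_i$, put
$$\tau=\frac{\phi_i}{\phi_1+\dots+\phi_i},\qquad t=\min\{1,\max\{0,3\tau-1\}\}.$$
Where $0<\tau<1$, both $Q$ and $Q^i$ are defined. There,
$$M=(\mathcal NQ)^{-1}\mathcal NQ^i\in\mathcal U$$
is continuous. It is also invariant, because the left factor in Definition 3.1 cancels. Define
$$\tilde Q=\big[(1-t)Q+tQ^iM^{-1}\big]M^{[t]}.$$
Then $\tilde Q$ is invariant and
$$\mathcal N\tilde Q=(\mathcal NQ)M^{[t]}\in\mathcal U.$$
Both $\mathcal N\tilde Q$ and $(s+1)^{-n}\tilde Q$ are continuous in $\mathcal H$.

The formula gives $Q$ where $\tau<1/3$ and $Q^i$ where $\tau>2/3$. It therefore extends, by these two maps, to a solution on all of $\Omega_i$. The last $\Omega_i$ is $\mathbb W$. ∎
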